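# A Short Convergence Proof for Inpainting by Haar-Wavelet Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Setzer, and Steidl showed that their Haar-wavelet inpainting iteration, with fixed parameters and an exponent $p\in[1,2]$, converges to a minimizer of a convex functional. We give a short, self-contained proof of this theorem. A minimizer exists because a finite-dimensional affine subspace is closed, and convergence follows from one chain of inequalities. No coercivity of the functional, spectral analysis of the filters, or convergence theorem for splitting methods is needed. The proof covers every finite Parseval frame and every fixed penalty $\frac1p\|Wd\|_p^p$ with a matrix $W$ and $1\le p<\infty$. In particular, shrinkage weights may vanish.

**Key words.** image inpainting, wavelet shrinkage, Parseval frames, alternating minimization

**AMS subject classifications.** 68U10, 65K10, 90C25

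## 1. Introduction.

To inpaint an image is to fill in its unknown pixels from the known ones. We regard images as vectors in $\mathbb R^N$ and suppose that the values $f(j)$ are known for $j$ in a set $C\subset\{1,\dots,N\}$. Let $P_C$ be the matrix that keeps the entries indexed by $C$ and sets the others to zero. The images that agree with the data form the nonempty affine subspace
$$\mathcal C:=\{u\in\mathbb R^N: P_Cu=P_Cf\}.$$
Given a matrix $A\in\mathbb R^{M,N}$ with $A^{\mathrm T}A=I$, i.e., the analysis operator of a Parseval frame, and a shrinkage map $\mathcal T$ on $\mathbb R^M$, we study the following method.

> **Algorithm I**
>
> Choose any $u_0\in\mathbb R^N$. For $r=0,1,\dots$ compute
>
> (i) $d_{r+1}:=\mathcal T(Au_r)$,
>
> (ii) $u_{r+1}:=P_Cf+(I-P_C)A^{\mathrm T}d_{r+1}$.

Cai, Chan, and Shen [6] proposed this method with framelets and soft shrinkage. Related framelet iterations are analyzed in [4, 5]. In [7], Chan, Setzer, and Steidl combined it with Haar filters and an anisotropic $\ell_p$-shrinkage, $p\in[1,2]$. Their main result [7, Theorem 4.5] states that, for fixed parameters, the iterates converge from any starting image to a minimizer of the functional (4) below.

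The proof in [7] has two parts. The first differentiates a Moreau envelope, bounds the Lipschitz constant of its gradient, and quotes the convergence theorem for forward-backward splitting; see [6, 8]. The second supplies the minimizer which that theorem requires by proving coercivity. It uses lower bounds for the shrinkage functions, the eigenvalues of the low-pass filter, and a case distinction involving the known pixels. The first part could instead be based on the theory of alternating proximal mappings [1, 3], but there, too, the existence of a minimizer is a hypothesis.

In this paper, we replace both parts by direct arguments. We keep the coefficients $d$ as a second variable instead of eliminating them. The resulting energy is a coercive function of $(Au-d,Wd)$, where $W$ is the weight matrix, and this settles existence at once. Convergence then requires only the Pythagorean theorem, the definition of convexity, and the Bolzano–Weierstrass theorem. The argument also covers vanishing weights, which the setting of [7] admits but for which the coercivity claim made there can fail.

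The tools are classical. The formulation by two minimization steps is already in [7]. Lemma 3.2 is an instance of the three-point and four-point inequalities of Csiszár and Tusnády [9]; see also [10]. The final step is the usual argument for Fejér monotone sequences [2, Chapter 5]. Lemma 3.1 is an elementary case of the principle that directions of constancy do not obstruct the attainment of a minimum [11, Theorem 27.3]. Our contribution is to reduce the theorem of [7] to these few steps, each of which we prove in full.

The outline is as follows. Section 2 recalls the Haar-wavelet shrinkage and fixes our assumptions. Section 3 contains the convergence proof. Section 4 gives two examples concerning coercivity and existence.

## 2. Flexible Haar-wavelet shrinkage.

We recall the setting of [7], with $N=n^2$, periodic boundary conditions, and $m$ decomposition levels. Let $S\in\mathbb R^{n,n}$ be the cyclic shift. For $k=1,\dots,m$ and $\nu,\eta\in\{0,1\}$, put
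$$H_\nu^{(k)}:=\tfrac12\big(I+(-1)^\nu S^{2^{k-1}}\big),\qquad H_{\nu\eta}^{(k)}:=\big(H_\eta^{(k)}\otimes H_\nu^{(k)}\big)H_{00}^{(k-1)},\qquad H_{00}^{(0)}:=I.$$
The matrix $A$ has $M=(3m+1)N$ rows. It is obtained by stacking $H_{00}^{(m)}$, the $m$ pairs $H_{10}^{(k)},H_{01}^{(k)}$, and the $m$ matrices $H_{11}^{(k)}$. Since $S$ is orthogonal, $\sum_\nu (H_\nu^{(k)})^{\mathrm T}H_\nu^{(k)}=I$, and hence
$$\sum_{\nu,\eta}\|H_{\nu\eta}^{(k)}u\|_2^2=\|H_{00}^{(k-1)}u\|_2^2.$$
Summation over $k$ gives $A^{\mathrm T}A=I$.

The parameters are orthogonal matrices $V^{(k)}\in\mathbb R^{2N,2N}$ and diagonal matrices $\Lambda^{(k)}\in\mathbb R^{2N,2N}$, $\Lambda_{11}^{(k)}\in\mathbb R^{N,N}$ with nonnegative entries. They do not change during the iteration. We collect them in
$$V:=\operatorname{diag}\big(I_N,V^{(1)},\dots,V^{(m)},I_{mN}\big),$$
$$\Lambda=\operatorname{diag}(\lambda_j)_{j=1}^M:=\operatorname{diag}\big(0_N,\Lambda^{(1)},\dots,\Lambda^{(m)},\Lambda_{11}^{(1)},\dots,\Lambda_{11}^{(m)}\big).$$

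For $\lambda\ge0$, let $T_\lambda(y)$ be the minimizer of $\frac12(x-y)^2+\frac1p|\lambda x|^p$ over $x\in\mathbb R$. For $p=1$ this is the soft shrinkage $\operatorname{sgn}(y)\max\{|y|-\lambda,0\}$. For $p>1$ it is the solution of $x+\lambda^p\operatorname{sgn}(x)|x|^{p-1}=y$. The shrinkage of [7] is
$$\mathcal T(c):=V\big(T_{\lambda_j}((V^{\mathrm T}c)_j)\big)_{j=1}^M .$$
With $W:=\Lambda V^{\mathrm T}$, we have
$$\mathcal T(c)=\operatorname*{argmin}_{d\in\mathbb R^M}\Big\{\frac12\|c-d\|_2^2+\frac1p\|Wd\|_p^p\Big\},\tag{1}$$
because the orthogonal substitution $x=V^{\mathrm T}d$ splits (1) into the scalar problems above. With these choices, Algorithm I is Algorithm I.1 of [7].

From now on we assume only that
$$A\in\mathbb R^{M,N},\quad A^{\mathrm T}A=I,\qquad W\in\mathbb R^{K,M},\qquad 1\le p<\infty,\tag{2}$$
and that $\mathcal T$ is given by (1). The objective in (1) is continuous, strictly convex, and coercive, so $\mathcal T$ is well defined.

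## 3. Convergence of the iteration.

Consider the energy
$$E(u,d):=\frac12\|Au-d\|_2^2+\frac1p\|Wd\|_p^p .\tag{3}$$
By (1), the vector $d_{r+1}$ minimizes $E(u_r,\cdot)$. By step (ii), $u_r\in\mathcal C$ for $r\ge1$. The functional $F_1+F_2$ of [7, equation (20)] is
$$F(u):=\iota_{\mathcal C}(u)+\min_{d\in\mathbb R^M}E(u,d),\tag{4}$$
where $\iota_{\mathcal C}$ is $0$ on $\mathcal C$ and $+\infty$ elsewhere.

**Lemma 3.1.** *Under (2), the energy $E$ attains its minimum on $\mathcal C\times\mathbb R^M$.*

*Proof.* The set $\{(Au-d,\,Wd):u\in\mathcal C,\ d\in\mathbb R^M\}$ is a nonempty affine subspace of $\mathbb R^{M+K}$ and is therefore closed. The function $(x,y)\mapsto\frac12\|x\|_2^2+\frac1p\|y\|_p^p$ is continuous and has bounded sublevel sets, so it attains its minimum on this subspace. ∎

Denote this minimum by $\mu$. We call $(\bar u,\bar d)\in\mathcal C\times\mathbb R^M$ a *minimizing pair* if $E(\bar u,\bar d)=\mu$. By (4), $\mu=\min F$, and the first component of a minimizing pair minimizes $F$.

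**Lemma 3.2.** *Under (2), every minimizing pair $(\bar u,\bar d)$ satisfies, for all $r\ge1$,*
$$\|u_{r+1}-\bar u\|_2^2\;\le\;\|d_{r+1}-\bar d\|_2^2\;\le\;\|u_r-\bar u\|_2^2-2\big(E(u_r,d_{r+1})-\mu\big).\tag{5}$$

*Proof.* Since $A^{\mathrm T}A=I$, the function $E(u,\bar d)$ equals $\frac12\|u-A^{\mathrm T}\bar d\|_2^2$ plus a term independent of $u$. As $\bar u$ minimizes it over $\mathcal C$, the vectors $\bar u$ and $A^{\mathrm T}\bar d$ agree outside $C$. Thus
$$u_{r+1}-\bar u=(I-P_C)A^{\mathrm T}(d_{r+1}-\bar d),$$
and the first inequality follows from $\|A^{\mathrm T}\|_2=\|A\|_2=1$. Moreover, $u_r-\bar u$ vanishes on $C$ and is therefore orthogonal to $\bar u-A^{\mathrm T}\bar d$. The Pythagorean theorem gives
$$E(u_r,\bar d)=\mu+\tfrac12\|u_r-\bar u\|_2^2.\tag{6}$$

The function $h:=E(u_r,\cdot)$ is the sum of $\frac12\|Au_r-\cdot\|_2^2$ and a convex function, and it is minimal at $d:=d_{r+1}$. Hence, for $0<t<1$,
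$$h(d)\le h\big((1-t)d+t\bar d\big)\le(1-t)h(d)+t\,h(\bar d)-\tfrac12t(1-t)\|d-\bar d\|_2^2 .$$
Subtracting $h(d)$, dividing by $t$, and letting $t\to0$, we obtain
$$\tfrac12\|d_{r+1}-\bar d\|_2^2\le E(u_r,\bar d)-E(u_r,d_{r+1}).$$
By (6), this is the second inequality. ∎

The two lemmas yield the main result. For the Haar-wavelet setting of section 2 and $p\in[1,2]$, it is [7, Theorem 4.5].

**Theorem 3.3.** *Assume (2), and let $\mathcal T$ be given by (1). For every $u_0\in\mathbb R^N$, the iterates $u_r$ of Algorithm I converge to a minimizer $u^*$ of the functional $F$ in (4).*

*Proof.* Apply (5) with a minimizing pair from Lemma 3.1. The numbers $E(u_r,d_{r+1})-\mu$, $r\ge1$, are nonnegative, so (5) shows that the sequence $(u_r,d_{r+1})$ is bounded. Summing (5) over $r$ shows that $E(u_r,d_{r+1})\to\mu$.

Let $(u^*,d^*)$ be the limit of a subsequence of $(u_r,d_{r+1})$. Since $\mathcal C$ is closed and $E$ is continuous, it is a minimizing pair. In particular, $u^*$ minimizes $F$. Now apply (5) with this pair. The distances $\|u_r-u^*\|_2$, $r\ge1$, are nonincreasing and tend to zero along a subsequence. Hence $u_r\to u^*$. ∎

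*Remark* 3.4. Two further facts follow from (5) with $(\bar u,\bar d)=(u^*,d^*)$.

(i) We have $d_r\to d^*=\mathcal T(Au^*)$. Thus the smoothed images $A^{\mathrm T}d_r$ converge to $A^{\mathrm T}\mathcal T(Au^*)$, which is the output used for noisy data in [7, Algorithm II.1].

(ii) Step (ii) of Algorithm I minimizes $E(\cdot,d_{r+1})$ over $\mathcal C$. So $F(u_{r+1})\le E(u_{r+1},d_{r+1})\le E(u_r,d_{r+1})=F(u_r)$ for $r\ge1$, and summation of (5) gives
$$F(u_r)-\min F\le\frac{\|u_1-u^*\|_2^2}{2r},\qquad r\ge1.$$
This is the rate expected from such inequalities; compare [10, Theorem 2.3].

## 4. Examples.

Our *first example* shows that coercivity is not available for all nonnegative weights. In the setting of section 2, take $V=I$, and let $\delta$ be the unit vector of a pixel outside $C$. Set $\lambda_j=0$ whenever $(A\delta)_j\ne0$, and choose the other weights freely. Then $WA\delta=0$, so
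$$E(u+t\delta,\,d+tA\delta)=E(u,d)\qquad\text{for all }t\in\mathbb R.$$
For $u\in\mathcal C$, the functional $F$ is therefore finite and constant on the line $u+\mathbb R\delta$, and it is not coercive. Accordingly, the constant $\kappa_1$ in the proof of [7, Lemma 4.3] is positive only when all the high-pass weights are positive. Theorem 3.3 shows that the convergence statement of [7] holds without this restriction.

Our *second example* shows that the existence step does depend on the form of the penalty. Let $N=M=2$, $A=I$, and $C=\{1\}$, and replace the penalty in (1) by the positive convex function $\exp(d(2))$. The values $x_r:=u_r(2)$ of the missing pixel then satisfy $x_{r+1}+\exp(x_{r+1})=x_r$. They decrease and cannot have a finite limit, so the iteration diverges. Lemma 3.1 rules out this behavior for the penalties $\frac1p\|Wd\|_p^p$.
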